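# Minimax Estimation of the Mean of a Random Riemannian Metric from Noisy Intrinsic Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $N$ squared geodesic distances with Gaussian noise, between random endpoints of known density in a $d$-dimensional chart. Each distance is measured in its own independent random metric. The individual metrics are $\alpha$-Hölder and their mean is $\beta$-Hölder, with $1\le\alpha\le\beta$. We prove that the worst-case error for the mean metric at a point is at least of order
$$N^{-1/\left(2+\frac d\beta+\frac{d+4}{2\alpha}\right)}\ \text{ if }\beta\ge2\alpha,\qquad (\log N)(N\log N)^{-\alpha/(2\alpha+d+2)}\ \text{ if }\beta<2\alpha,$$
even when every individual metric is flat. An explicit estimator, linear in the responses, attains the first rate for all $\alpha\ge1$ and the second for $\alpha>3$. As a consequence, the local regression of Qiu and Dai is rate optimal at $(\alpha,\beta)=(1,2)$ for Lipschitz design densities. We also obtain the exact rate of the best linear estimator in their model of one fixed metric, for $\alpha>3$.

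**Contents**

1. Introduction
2. Limitations and Open Cases
3. Definitions and Main Results
4. Random Flat Metrics
5. Energy of Short Geodesics
6. Asymptotics of the Estimated Mean Metric

## 1 Introduction

Qiu and Dai (2023) estimate a Riemannian metric by regressing noisy squared distances on the coordinate differences of their endpoints. Their estimator uses the pairs whose endpoints both lie within about $h$ of the target. For a $C^3$ metric, their Proposition S6.2 gives bias $O_p(h^2)$ and variance $O_p(N^{-1}h^{-2d-4})$, hence an error of order $N^{-1/(d+4)}$. We ask how far this can be improved.

Their applications, taxi trips and perceived similarity, suggest a source of noise that acts on the geometry itself. Each trip meets different traffic, and each judge has a different perception. We therefore let every observation have its own metric $G_u$, and we estimate $\bar G=\mathbb EG_u$. A fixed metric is a special case.

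A squared distance is a minimum of linear functions of the metric. Thus $\mathbb E\operatorname{dist}_{G_u}^2\le\operatorname{dist}_{\bar G}^2$, in general strictly, and a fit of one metric to long distances is misspecified. Local regression avoids this problem, but it discards all except a fraction of order $h^{2d}$ of the data.

We find a transition at $\beta=2\alpha$. If the mean is at least twice as smooth as the individual metrics, short pairs suffice for the optimal rate. For Lipschitz metrics whose mean has a Lipschitz gradient, that rate is exactly $N^{-1/(d+4)}$. If $\beta<2\alpha$ and $\alpha>3$, an optimal estimator combines pairs of about $\log N$ different length scales, and the rate does not depend on $\beta$. For a fixed $C^3$ metric and a known design density, this estimator improves $N^{-1/(d+4)}$ to $N^{-3/(d+8)}$, up to logarithms.

**Related work.** Fefferman et al. (2020), Fefferman et al. (2025) and Huang et al. (2026) recover a single manifold, or its distances, from noisy observations between points with unknown coordinates. Tarikere and Zhou (2023) treat a single conformal factor observed from the boundary. Subject-specific constant metrics go back to Carroll and Chang (1970). We know of no earlier minimax result for the mean of a random Riemannian metric.

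Several of our tools have precedents.

- Two bandwidths, and localized random bumps in a lower bound, occur in variance function estimation (Shen et al., 2020).
- Keeping the product of two bandwidths constant is the hyperbolic cross (Smolyak, 1963). Cai and Yuan (2010) exploit a related product structure for covariance functions.
- The rotating perturbations of Section 4 recall those of Nash (1954).
- The passage from linear estimators to convex hulls is classical; see Cai and Low (2004).

A geodesic distance has no product structure. The main work below is to find linear functionals whose bias is nevertheless a product of powers of the two bandwidths, uniformly over curved metrics.

## 2 Limitations and Open Cases

When $\beta<2\alpha$ and $1\le\alpha<3$, we prove only the lower bound, and we do not know whether it is sharp. When $\beta<2\alpha$ and $\alpha=3$, our bounds differ by a factor $\log N$.

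Our estimator uses the design density and the smoothness parameters. The local regression in Corollary 3.2 does not need the density. We treat pointwise loss and continuous responses only. For a fixed metric, our lower bound concerns only linear estimators.

## 3 Definitions and Main Results

The chart is $\mathbb R^d$, $d\ge1$, and the target point is the origin. We write $|\cdot|$ for Euclidean and operator norms. For a symmetric matrix field $F$ and a curve $\gamma:[0,1]\to\mathbb R^d$, put
$$E_F(\gamma)=\int_0^1F(\gamma)[\dot\gamma,\dot\gamma]\,dt.$$
For a metric $G$, the squared distance $M_G(x,v)=\operatorname{dist}_G(x,x+v)^2$ is the minimum of $E_G$ over curves from $x$ to $x+v$.

For $s>0$, the *Hölder norm* $\|F\|_{\mathcal H^s}$ is the largest among the sup norms of the derivatives of order at most $\lceil s\rceil-1$ and the $(s-\lceil s\rceil+1)$-Hölder constants of those of top order. Thus $\mathcal H^1$ consists of the bounded Lipschitz fields. For $L>1$, let
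$$\mathcal G(s,L)=\{G:\ L^{-1}I\preceq G\preceq LI,\ \|G\|_{\mathcal H^s}\le L\}.$$

We observe independent, identically distributed triples $(X_{u0},X_{u1},Y_u)$, $u=1,\dots,N$, with
$$Y_u=\operatorname{dist}_{G_u}(X_{u0},X_{u1})^2+\sigma\varepsilon_u.\tag{3.1}$$
The pair of endpoints, the unobserved metric $G_u$ and the error $\varepsilon_u$ are independent. We assume the following.

(A1) The pair $(X_{u0},X_{u1})$ has a bounded density $f$ with bounded support, and $f$ is bounded away from zero near $(0,0)$.

(A2) The error $\varepsilon_u$ is standard normal, and $\sigma>0$.

(A3) Almost surely $G_u\in\mathcal G(\alpha,L)$, and $\bar G=\mathbb EG_u$ satisfies $\|\bar G\|_{\mathcal H^\beta}\le L$. Here $1\le\alpha\le\beta<\infty$.

Let $\mathcal P(\alpha,\beta)$ be the set of laws of $G_u$ allowed by (A3). Define
$$\rho_N(\alpha,\beta)=\begin{cases}N^{-1/\left(2+\frac d\beta+\frac{d+4}{2\alpha}\right)},&\beta\ge2\alpha,\\[2pt] (\log N)(N\log N)^{-\alpha/(2\alpha+d+2)},&\beta<2\alpha.\end{cases}$$
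Constants, including those hidden in $\lesssim$ and $\asymp$, may depend on $d,\alpha,\beta,L,\sigma,f$. Throughout, $N$ is sufficiently large.

**Theorem 3.1** (minimax rate)**.** Assume (A1)–(A3).

(a) There is $c>0$ such that every estimator $\hat G$ satisfies
$$\sup_{\mathcal P(\alpha,\beta)}\mathbb P\big(|\hat G-\bar G(0)|\ge c\rho_N\big)\ge\tfrac14.$$
This remains true when the supremum is restricted to laws under which $(\mathbb R^d,G_u)$ is always isometric to Euclidean space.

(b) Suppose that $f$ is known. If $\beta\ge2\alpha$ or $\alpha>3$, the estimator (6.3) satisfies
$$\sup_{\mathcal P(\alpha,\beta)}\big(\mathbb E|\hat G-\bar G(0)|^2\big)^{1/2}\lesssim\rho_N.$$
If $\alpha=3$ and $\beta<6$, the same holds with $\rho_N\log N$ on the right.

**Corollary 3.2** (optimality of local regression)**.** Assume (A1)–(A3) with $(\alpha,\beta)=(1,2)$, and let $f$ be Lipschitz near $(0,0)$. Let $K_*$ be a continuous, even, compactly supported probability density on $\mathbb R$. Put $V_u=X_{u1}-X_{u0}$, and let $\hat G$ minimize
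$$\sum_uw_u\big(Y_u-A[V_u,V_u]\big)^2,\qquad w_u=h^{-2d}\prod_{i=1}^dK_*(X^i_{u0}/h)K_*(X^i_{u1}/h),$$
over symmetric matrices $A$, with $h=N^{-1/(2d+8)}$. Then $|\hat G-\bar G(0)|=O_p(N^{-1/(d+4)})$ uniformly over $\mathcal P(1,2)$, and no estimator has a faster uniform rate.

This is the estimator analyzed in Section S6 of Qiu and Dai (2023). It is *linear*, meaning that it has the form $a_0+\sum_ua_uY_u$ with matrix coefficients that depend only on the observed endpoints. Any local polynomial refinement of it with deterministic bandwidths is also linear.

**Corollary 3.3** (linear estimators of a fixed metric)**.** Assume (A1) and (A2), with $f$ known and $G_u=G$ for all $u$. For $\alpha>3$,
$$\inf_{\hat G\text{ linear}}\ \sup_{G\in\mathcal G(\alpha,L)}\big(\mathbb E|\hat G-G(0)|^2\big)^{1/2}\asymp(\log N)(N\log N)^{-\alpha/(2\alpha+d+2)}.$$
The lower bound holds for every $\alpha\ge1$.

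### 3.1 Bandwidths and Auxiliary Functions

Both bounds use the same scales. If $\beta\ge2\alpha$, put
$$r=\rho_N^{1/(2\alpha)},\qquad H=4\rho_N^{1/\beta}.\tag{3.2}$$
Then $H\ge4r$ and $NH^dr^{d+4}\rho_N^2=4^d$.

If $\beta<2\alpha$, put
$$H=(N\log N)^{-1/(4\alpha+2d+4)},\qquad h_k=2^{-k}H,\qquad r_k=2^kH\qquad(0\le k\le J),\tag{3.3}$$
where $J$ is the largest integer with $h_J\ge H^{2\alpha/\beta}$. Then
$$J\asymp\log N,\qquad r_J\le1,\qquad h_J^\beta\asymp H^{2\alpha},\qquad JH^{2\alpha}\asymp\rho_N.$$

Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals $1$ for $|z|\le1/2$ and $0$ for $|z|\ge1$. Fix a real, even Schwartz function $\kappa$ whose Fourier transform equals $1$ for $|\xi|\le1$ and $0$ for $|\xi|\ge2$. Write $\kappa_h=h^{-d}\kappa(\cdot/h)$. All moments of $\kappa$ of positive order vanish, so Taylor's formula gives
$$\|F-\kappa_h*F\|_\infty\lesssim h^s\|F\|_{\mathcal H^s}.\tag{3.4}$$

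## 4 Random Flat Metrics

The response depends on the whole law of the random distance, so matching regression functions is not enough for a lower bound. We use rotation invariance to control the whole law.

Let $(\Theta_n)$ be a locally finite family of smooth functions $\mathbb R^d\to\mathbb C$ with $\sum_n|\Theta_n|\le1$. Let $U_n$ be independent and uniform on the unit circle. Define
$$Z=\sum_n\operatorname{Re}(U_n\Theta_n),\qquad\Phi(x)=x+Z(x)e_1,\qquad G=(D\Phi)^TD\Phi.$$
If $|\nabla Z|\le1/2$, then $\Phi$ is a diffeomorphism of $\mathbb R^d$, and $\operatorname{dist}_G(x,y)=|\Phi(x)-\Phi(y)|$. Given smooth real phases $\theta_n$, define $Z'$ and $G'$ in the same way from $\Theta'_n=\Theta_ne^{\mathrm i\theta_n}$.

**Proposition 4.1** (change of phase)**.** Suppose that $|\nabla Z|,|\nabla Z'|\le1/2$ for all $(U_n)$. Put $j_n=\operatorname{Im}(\overline{\Theta_n}\nabla\Theta_n)$. Then
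$$\begin{aligned}\mathbb EG&=I+\tfrac12\sum_n\operatorname{Re}\big(\nabla\Theta_n\overline{\nabla\Theta_n}^T\big),\\ \mathbb EG'-\mathbb EG&=\tfrac12\sum_n\big(j_n\nabla\theta_n^T+\nabla\theta_nj_n^T+|\Theta_n|^2\nabla\theta_n\nabla\theta_n^T\big).\end{aligned}\tag{4.1}$$
The Kullback–Leibler divergence between the two laws of one observation is at most $C\iint\Delta^2\,dx\,dy$, where
$$\Delta(x,y)=\sum_n|\Theta_n(x)|\,|\Theta_n(y)|\,|\theta_n(x)-\theta_n(y)|.$$

### 4.1 Proofs

*Proof of Proposition 4.1.* We have $G=I+e_1\nabla Z^T+\nabla Ze_1^T+\nabla Z\nabla Z^T$. Formula (4.1) follows from $\mathbb EU_n=\mathbb EU_n^2=0$ and $\nabla\Theta_n'=e^{\mathrm i\theta_n}(\nabla\Theta_n+\mathrm i\Theta_n\nabla\theta_n)$.

Fix $(x,y)$ in the support of $f$. The increment $D=Z(x)-Z(y)$ has the law of $\sum_n\sqrt{s_n}\operatorname{Re}U_n$, where $s_n=|\Theta_n(x)-\Theta_n(y)|^2$. The corresponding numbers $s'_n$ satisfy $\sum_n|s_n-s_n'|\le2\Delta(x,y)$. When each $s_n$ is moved toward $s_n'$, the sum stays in $[-2,2]$.

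Given $D$, the response has the normal density $p(z;D)$ with mean $|x-y+De_1|^2$ and variance $\sigma^2$. For $|D|\le2$,
$$|\partial_D^2p(z;D)|\lesssim e^{-z^2/(2\sigma^2)+C|z|},\qquad p(z;D)\gtrsim e^{-z^2/(2\sigma^2)-C|z|}.$$
Let $D_n$ be the sum with its $n$th term removed. Since $\mathbb E\operatorname{Re}U_n=0$,
$$\frac{\partial}{\partial s_n}\mathbb Ep(z;D)=\frac{\mathbb E\big[\operatorname{Re}U_n\{\partial_Dp(z;D_n+\sqrt{s_n}\operatorname{Re}U_n)-\partial_Dp(z;D_n)\}\big]}{2\sqrt{s_n}}.$$
This is bounded in absolute value by $\sup_{|D|\le2}|\partial_D^2p(z;D)|$. The two conditional densities of the response therefore differ by at most $C\Delta(x,y)e^{-z^2/(2\sigma^2)+C|z|}$. Their $\chi^2$ divergence is $O(\Delta(x,y)^2)$, and it dominates their Kullback–Leibler divergence. Integrate against $f$. □

*Proof of Theorem 3.1(a).* For a small constant $c_0>0$, we construct two laws with the following properties.

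1. Always $\|Z\|_{\mathcal H^{\alpha+1}},\|Z'\|_{\mathcal H^{\alpha+1}}\lesssim c_0$.
2. The means satisfy $\|\bar G-I\|_{\mathcal H^\beta},\|\bar G'-I\|_{\mathcal H^\beta}\lesssim c_0^2$.
3. At the target, $\bar G'_{11}(0)-\bar G_{11}(0)\gtrsim c_0^2\rho_N$.
4. The divergence between the laws of $N$ observations is $O(c_0^4)$.

For small $c_0$, properties 1 and 2 put both laws in $\mathcal P(\alpha,\beta)$. By property 4 and Pinsker's inequality, the two sample laws are within total variation distance $1/2$. Every test between them thus errs with probability at least $1/4$ under one of them. With property 3, this proves the claim.

*The case $\beta\ge2\alpha$.* Write $\vartheta(z)=z^1\chi(z)$ and use (3.2). Draw $\tau$ uniformly from $[0,1]^d$, afresh for each observation. For $n\in\mathbb Z^d$, set
$$\Theta_n(x)=c_0r^{\alpha+1}\chi(x/r-n-\tau),\qquad\theta_n(x)=(H/r)\,\vartheta(x/H).$$
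The supports have bounded overlap and $H\ge r$. Hence the derivatives of $Z$ and $Z'$ of each order $m$ are $O(c_0r^{\alpha+1-m})$, which gives property 1.

Here $j_n=0$. Averaging (4.1) over $\tau$ yields
$$\bar G=I+\tfrac12c_0^2r^{2\alpha}\!\int\nabla\chi\nabla\chi^T,\qquad(\bar G'-\bar G)(x)=\tfrac12c_0^2r^{2\alpha}\Big(\int\chi^2\Big)(\nabla\vartheta\nabla\vartheta^T)(x/H).$$
Since $r^{2\alpha}=\rho_N\asymp H^\beta$ and $\nabla\vartheta(0)=e_1$, properties 2 and 3 hold.

For every $\tau$,
$$\Delta(x,y)\lesssim c_0^2r^{2\alpha+2}\,\mathbf 1\{|x-y|\le2r,\ |x|\le3H\}.$$
The divergence is jointly convex, so for $N$ observations it is $O(c_0^4Nr^{4\alpha+4+d}H^d)=O(c_0^4)$.

*The case $\beta<2\alpha$.* Use (3.3). For $1\le k\le J$, set
$$\Theta_k(x)=c_0r_k^{\alpha+1}(\chi+\mathrm i\vartheta)(x/r_k),\qquad\theta_k(x)=(h_k/r_k)^{\alpha+1}\vartheta(x/h_k).$$
On the support of $\theta_k$ we have $\Theta_k=c_0r_k^{\alpha+1}(1+\mathrm ix^1/r_k)$, and so $j_k=c_0^2r_k^{2\alpha+1}e_1$.

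For property 1, consider functions $\varphi_k$ that are bounded in every $C^m$, vanish for $|z|\ge1$, and are affine for $|z|\le1/2$. Let $a_k\le1$ be a geometric sequence of ratio $2$ or $1/2$. Then finite sums $\sum_ka_k^{\alpha+1}\varphi_k(\cdot/a_k)$ are uniformly bounded in $\mathcal H^{\alpha+1}$. Indeed, the values and gradients are bounded by geometric series. The second derivatives of the terms are supported in annuli with disjoint interiors, and each is bounded in $\mathcal H^{\alpha-1}$ (in sup norm if $\alpha=1$).

This applies to $Z$. For $Z'-Z$, expanding the exponential gives
$$\Theta_k(e^{\mathrm i\theta_k}-1)(x)=c_0h_k^{\alpha+1}(\mathrm i\vartheta+4^{-k}R_k)(x/h_k),$$
with $R_k$ bounded in every $C^m$. The same observation handles the terms with $\vartheta$, and the other terms are summable in $\mathcal H^{\alpha+1}$.

By (4.1) and $\beta<2\alpha$, we have $\|\bar G-I\|_{\mathcal H^\beta}\lesssim c_0^2\sum_kr_k^{2\alpha-\beta}\lesssim c_0^2$. Since $h_kr_k=H^2$, formula (4.1) also gives
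$$(\bar G'-\bar G)(x)=c_0^2H^{2\alpha}\sum_{k=1}^J\Xi_k(x/h_k),$$
where
$$2\,\Xi_k(z)=e_1\nabla\vartheta^T+\nabla\vartheta e_1^T+4^{-k\alpha}\big(1+16^{-k}(z^1)^2\big)\nabla\vartheta\nabla\vartheta^T.$$
The $\mathcal H^\beta$ norm of this difference is $O(c_0^2H^{2\alpha}h_J^{-\beta})=O(c_0^2)$. Its $(1,1)$ entry at the origin is at least $c_0^2JH^{2\alpha}$. This proves properties 2 and 3.

Finally, put $A_k=\{(x,y):|x|\le h_k,\ |y|\le r_k\}$. Then
$$\Delta(x,y)\lesssim c_0^2H^{2\alpha+2}\sum_k\{\mathbf 1_{A_k}(x,y)+\mathbf 1_{A_k}(y,x)\}.$$
The volume of $A_k\cap A_{k'}$ is $O(H^{2d}2^{-d|k-k'|})$. Hence $N\iint\Delta^2\lesssim c_0^4NJH^{4\alpha+2d+4}\lesssim c_0^4$. □

## 5 Energy of Short Geodesics

Let $C_b^\infty$ denote the smooth fields all of whose derivatives are bounded. In this section $g\in\mathcal G(s,L')\cap C_b^\infty$ is a reference metric, with $s\ge3$ and $L'\ge2$. The constants in the statements depend on $g$ only through $d,s,L'$.

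**Proposition 5.1** (short geodesics)**.** There is $\delta_1>0$ such that, for $|v|\le\delta_1$, the minimizer $\gamma=\gamma(\cdot;x,v)$ of $E_g$ from $x$ to $x+v$ is unique and satisfies
$$\dot\gamma(t;x,v)=v+W(t;x,v)[v,v],\qquad\sup_t\|W(t;\cdot,\cdot)\|_{\mathcal H^{s-1}}\lesssim1.\tag{5.1}$$
Moreover, the following hold.

(i) If $\tilde\gamma$ has the same endpoints and speed at most $L'|v|$, then
$$E_g(\tilde\gamma)-M_g(x,v)\asymp\|\dot{\tilde\gamma}-\dot\gamma\|_{L^2}^2.$$

(ii) If $G=g+F$ is Lipschitz with eigenvalues in $[1/L',L']$, then
$$0\le E_G(\gamma)-M_G(x,v)\lesssim|v|^2\sup_{|z-x|\le L'|v|}\big(|F(z)|+|v||\nabla F(z)|\big)^2.$$

Part (ii) reduces the squared distance to a linear function of the metric, with a quadratic error. To expand this linear function, define
$$\gamma_\epsilon(t;x,v)=\epsilon^{-1}\gamma(t;\epsilon x,\epsilon v)=x+tv+\epsilon\int_0^tW(t';\epsilon x,\epsilon v)[v,v]\,dt'.$$
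For $F\in C_b^\infty$, let $\mathcal E_qF(x,v)$ be the coefficient of $\epsilon^q$ in the Taylor expansion of $E_F(\gamma_\epsilon(\cdot;x,v))$ at $\epsilon=0$. It is defined for all $(x,v)$ and grows at most polynomially.

Put $\chi_0(v)=\chi(v/\delta_0)$, where $\delta_0$ is a sufficiently small constant.

**Proposition 5.2** (expansion of the energy)**.** Fix a Schwartz function $\varphi$ and a constant $R$. For $0<r\le R$ and $F\in C_b^\infty$, define
$$\mathcal R(x)=r^{-2}\int\varphi(v)\Big\{\chi_0(rv)E_F(\gamma(\cdot;x,rv))-\sum_{q<s}\mathcal E_qF(x,rv)\Big\}\,dv.$$
Then $|\mathcal R(x)|\lesssim(r+|x|)^s\|F\|_\infty$. If $\kappa_\eta*F=0$ for some $\eta>0$, then
$$|\mathcal R(x)|\lesssim(r+|x|)^s\|F\|_\infty\int_0^1\min\Big\{1,\Big(\frac\eta{tr}\Big)^{s-2}\Big\}\,dt.\tag{5.2}$$

### 5.1 Proofs

We use two standard facts, for $m\ge2$. The flow over bounded times of an $\mathcal H^m$ vector field is $\mathcal H^m$ in the initial data and parameters. The local inverse of an $\mathcal H^m$ map with uniformly invertible derivative is $\mathcal H^m$. In both cases the norms are controlled by those of the data.

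*Proof of Proposition 5.1.* Let $\Gamma\in\mathcal H^{s-1}$ be the Christoffel symbols of $g$. The geodesic from $x$ with small initial velocity $w$ solves
$$\dot\gamma=Aw,\qquad\dot A=-\Gamma(\gamma)[Aw,A\,\cdot\,],\qquad A(0)=I.$$
Thus $\gamma-x$ and $A$ are bounded in $\mathcal H^{s-1}$ as functions of $(x,w)$, and $A=I$ at $w=0$.

The displacement is $v=(\int_0^1A\,dt)w$. By the inverse function theorem, $w=B(x,v)v$ for small $v$, where $B=(\int_0^1A\,dt)^{-1}$ is bounded in $\mathcal H^{s-1}$. A minimizer has constant $g$-speed, hence Euclidean speed at most $L'|v|$, so it must be this geodesic. Now (5.1) follows from
$$\ddot\gamma=-\Gamma(\gamma)[ABv,ABv],\qquad\dot\gamma(t)-v=\int_0^1\!\int_{t'}^t\ddot\gamma(t'')\,dt''\,dt'.$$

For (i), put $e=\tilde\gamma-\gamma$, so that $\|e\|_\infty\le\|\dot e\|_{L^2}$. The function $\tau\mapsto E_g(\gamma+\tau e)$ has derivative zero at $0$. On $[0,1]$ its second derivative is
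$$2\int_0^1g(\gamma+\tau e)[\dot e,\dot e]\,dt+O\big(|v|\,\|\dot e\|_{L^2}^2\big).$$
This is comparable to $\|\dot e\|_{L^2}^2$ for small $\delta_1$.

For (ii), let $\tilde\gamma$ minimize $E_G$. Its speed is at most $L'|v|$. Let $a^2$ be the supremum in the statement. Then $|E_F(\tilde\gamma)-E_F(\gamma)|\lesssim a|v|\|\dot e\|_{L^2}$. By (i),
$$E_G(\gamma)-E_G(\tilde\gamma)\le Ca|v|\|\dot e\|_{L^2}-c\|\dot e\|_{L^2}^2\lesssim a^2|v|^2.\qquad\square$$

*Proof of Proposition 5.2.* For $t\in(0,1]$, consider the map
$$v\mapsto y=\frac{\gamma(t;x,v)-x}{t}=v+\frac1t\int_0^tW(t';x,v)[v,v]\,dt'.$$
For small $\delta_0$, its inverse is defined on $|y|\le4\delta_0$ and satisfies $|v-y|\le|y|/2$. As in the previous proof, $v$ is an $\mathcal H^{s-1}$ matrix times $y$. Therefore
$$v=y+W_1(t;x,y)[y,y],\qquad\dot\gamma=y+W_2(t;x,y)[y,y],$$
with $W_1,W_2$ bounded in $\mathcal H^{s-1}$, uniformly in $t$.

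Put $\nu_m(\zeta)=rW_m(t;x,r\zeta)[\zeta,\zeta]$ for $m=1,2$. For any bounded continuous matrix field $\Psi$, a change of variables gives
$$r^{-2}\int\varphi(v)\chi_0(rv)\,\Psi\Big(\frac{\gamma(t;x,rv)-x}{tr}\Big)[\dot\gamma,\dot\gamma]\,dv=\int\langle\Psi(\zeta),b_{t,x,r}(\zeta)\rangle\,d\zeta,\tag{5.3}$$
where
$$b_{t,x,r}=\chi_0(r(\zeta+\nu_1))\,\varphi(\zeta+\nu_1)\det(I+\nabla\nu_1)\,(\zeta+\nu_2)(\zeta+\nu_2)^T.$$

Write $\omega=r+|x|$, and let $B_z$ be the unit ball about $z$. We claim that
$$b_{t,x,r}=\sum_{|a|+p<s}x^ar^p\,b_{a,p}(t,\cdot)+e_{t,x,r},\qquad\|e_{t,x,r}\|_{\mathcal H^{s-2}(B_z)}\lesssim\frac{\omega^s}{(1+|z|)^{d+1}},\tag{5.4}$$
where the $b_{a,p}(t,\cdot)$ are Schwartz functions, uniformly in $t$.

First let $\omega\le1$ and $r(1+|z|)\le\delta_0/4$, so that the cutoff equals $1$ on $B_z$. In $\mathcal H^{s-1}(B_z)$, each $\nu_m$ is $O(\omega(1+|z|)^2)$. Make the following replacements in order.

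1. Replace $\varphi(\zeta+\nu_1)$ by $\sum_{|a|<s}\partial^a\varphi(\zeta)\nu_1^a/a!$. The remainder involves derivatives of $\varphi$ only at points of norm at least $|\zeta|/2$.
2. Replace each $W_m$ by its Taylor polynomial of degree $\lceil s\rceil-2$ at $(x,y)=(0,0)$. This changes $\nu_m$ by $O(\omega^s(1+|z|)^{s+1})$ in $\mathcal H^{s-1}(B_z)$.
3. Discard the monomials in $(x,r)$ of degree at least $s$.

In $\mathcal H^{s-2}(B_z)$, each error is at most $\omega^s$ times a rapidly decreasing function of $z$. This defines the $b_{a,p}$ and proves (5.4) in the present case. In the remaining cases $\omega(1+|z|)\gtrsim1$. There (5.4) follows from the rapid decrease of the local norms of $b_{t,x,r}$ and $b_{a,p}$.

Next apply (5.3) with $(\epsilon x,\epsilon r)$ in place of $(x,r)$ and with $\Psi(\zeta)=F(x+tr\zeta)$. Integration over $t$ gives
$$r^{-2}\int\varphi(v)\chi_0(\epsilon rv)E_F(\gamma_\epsilon(\cdot;x,rv))\,dv=\int_0^1\!\!\int\langle F(x+tr\zeta),b_{t,\epsilon x,\epsilon r}(\zeta)\rangle\,d\zeta\,dt.$$
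Since $g,F\in C_b^\infty$ and $\varphi$ is Schwartz, the left side has an expansion as $\epsilon\downarrow0$ with coefficients $r^{-2}\int\varphi(v)\mathcal E_qF(x,rv)\,dv$. The right side is expanded by (5.4). The coefficients of $\epsilon^q$ must agree for $q<s$. Taking $\epsilon=1$ therefore yields
$$\mathcal R(x)=\int_0^1\!\!\int\langle F(x+tr\zeta),e_{t,x,r}(\zeta)\rangle\,d\zeta\,dt.$$
This proves the first bound.

If $\kappa_\eta*F=0$, we may replace $e=e_{t,x,r}$ in this integral by $e-\kappa_\delta*e$, with $\delta=\eta/(tr)$. By (5.4),
$$\Big\|e(\cdot-y)-\sum_{|a|<s-2}\frac{(-y)^a}{a!}\,\partial^ae\Big\|_{L^1}\lesssim\omega^s|y|^{s-2}.$$
For $|y|\le1$ this is Taylor's formula, and for $|y|>1$ it is the triangle inequality. The vanishing moments of $\kappa$ give $\|e-\kappa_\delta*e\|_{L^1}\lesssim\omega^s\min\{1,\delta^{s-2}\}$, which proves (5.2). □

## 6 Asymptotics of the Estimated Mean Metric

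Fix an entry $(i,j)$. Put $\phi=\frac12\partial_i\partial_j\kappa$ and $\psi_h=\kappa_h-\kappa_{2h}$. Then $\int\phi(v)A[v,v]\,dv=A_{ij}$ for symmetric $A$, and the Fourier transform of $\psi_h$ vanishes for $|\xi|\le1/(2h)$.

Let $n=2\lceil\alpha\rceil$, and let $c_{1\ell},c_{2\ell}$ solve the Vandermonde systems
$$\sum_{\ell=1}^nc_{1\ell}\,\ell^m=\mathbf 1_{\{m=1\}},\qquad\sum_{\ell=1}^nc_{2\ell}\,\ell^m=\mathbf 1_{\{m=2\}}\qquad(1\le m\le n).$$
For a function $M(x,v)$ of polynomial growth, define
$$\begin{aligned}S_{H,r}M&=r^{-2}\iint\kappa_H(x)\phi(v)M(x,rv)\,dx\,dv,\\ T_{h,r}M&=\sum_{\ell=1}^n\iint\Big\{\frac{2c_{2\ell}}{r^2}\psi_h(x)+\frac{c_{1\ell}}r\,v\cdot\nabla\psi_h(x)\Big\}\phi(v)M(x,\ell rv)\,dx\,dv.\end{aligned}\tag{6.1}$$
The functional $T_{h,r}$ recovers the detail of the metric at scale $h$ from pairs of length about $r\ge4h$. For each fixed $m$ and $h\le r$,
$$|M|\le a\,(1+|x|/h+|v|/r)^m\quad\Longrightarrow\quad|T_{h,r}M|\lesssim a/(hr).\tag{6.2}$$

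Define a kernel $K$ by
$$\iint KM=\begin{cases}S_{H,r}M,&\beta\ge2\alpha,\text{ with (3.2)},\\ S_{H,H/4}M+\sum_{k=1}^JT_{h_k,r_k}M,&\beta<2\alpha,\text{ with (3.3)}.\end{cases}$$
Choose $\delta_0$ small enough that $f(x,x+v)$ is bounded below for $|x|,|v|\le\delta_0$. With $V_u=X_{u1}-X_{u0}$, the estimator is
$$\hat G_{ij}=\frac1N\sum_{u:\,|X_{u0}|,|V_u|\le\delta_0}\frac{\chi_0(V_u)K(X_{u0},V_u)}{f(X_{u0},X_{u1})}\,Y_u.\tag{6.3}$$

The functionals (6.1) do not involve the reference metric $g$. Even so, they remove exactly the corrections due to the bending of its geodesics.

**Proposition 6.1** (exact cancellation)**.** For every reference metric $g$ and every $F\in C_b^\infty$,
$$S_{2r,r}\,\mathcal E_qF=\mathbf 1_{\{q=0\}}\int\kappa_{2r}F_{ij}\qquad(q\ge0),$$
$$T_{h,r}\,\mathcal E_qF=\mathbf 1_{\{q=0\}}\int\psi_hF_{ij}\qquad(0\le q<\alpha,\ r\ge4h).$$

**Proposition 6.2** (bias at one scale)**.** Let $G\in\mathcal G(\alpha,L)$ and $0<r\le1$.

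(i) If $\alpha\ge1$ and $H\ge4r$, then
$$\Big|S_{H,r}(\chi_0M_G)-\int\kappa_HG_{ij}\Big|\lesssim r^{2\alpha}.$$

(ii) If $\alpha>3$, $r\ge4h$ and $h$ is sufficiently small, then
$$\Big|T_{h,r}(\chi_0M_G)-\int\psi_hG_{ij}\Big|\lesssim(hr)^\alpha.$$
For $\alpha=3$, this holds with an additional factor $\log(r/h)$.

### 6.1 Proofs

*Proof of Proposition 6.1.* Each side is a finite sum of integrals of derivatives of $F$ against finite measures. Such a functional is determined by its Fourier transform. It thus suffices to take $F(z)=Ae^{\mathrm i\xi\cdot z}$.

Put $\lambda=\xi\cdot v$ and $w_\epsilon=\gamma_\epsilon-x-tv$. Then
$$\mathcal E_qF(x,v)=e^{\mathrm i\xi\cdot x}\int_0^1e^{\mathrm it\lambda}Q(t,x,v)\,dt,\tag{6.4}$$
where $Q$ is the coefficient of $\epsilon^q$ in $e^{\mathrm i\xi\cdot w_\epsilon}A[\dot\gamma_\epsilon,\dot\gamma_\epsilon]$. It is a polynomial with three properties.

(Q1) Each monomial $t^lx^av^b$ of $Q$ satisfies $l+2\le|b|\le2q+2$.

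(Q2) The part of $Q$ of degree $2$ in $v$ is $\mathbf 1_{\{q=0\}}A[v,v]$.

(Q3) $Q(1-t,x+v,-v)=Q(t,x,v)$.

To see these, write $\gamma=\exp_x(t\exp_x^{-1}(x+v))$. The initial velocity vanishes at $v=0$. So in each Taylor monomial of $\gamma$, the degree in $v$ is at least the degree in $t$, and in $\dot\gamma$ it is larger by at least one. This gives the lower bound in (Q1). The upper bound holds because the coefficient of $\epsilon^p$ in $w_\epsilon$, $p\ge1$, has degree $p+1\le2p$ in $(x,v)$. Property (Q2) follows from (5.1), and (Q3) from reversing the geodesic.

*The functional $S$.* If $|\xi|\ge1/r$, integration in $x$ makes both sides zero. Otherwise $|tr\xi|<1$. On a polynomial in $v$ times $e^{\mathrm itr\xi\cdot v}$, integration against $\phi$ is then evaluation of $\frac12\partial_i\partial_j$ at $v=0$. The claim follows from (Q1) and (Q2).

*The functional $T$.* If $|\xi|\le1/(2h)$, integration in $x$ makes both sides zero. Assume $|\xi|>1/(2h)$.

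Let $B(x,v)$ be obtained from $e^{\mathrm i\xi\cdot x}Q$ by replacing each $t^l$ with $l!\,(\mathrm i/\lambda)^{l+1}$. By (Q1), $B=\sum_{m=1}^nB_m$, where $B_m$ is rational and homogeneous of degree $m$ in $v$.

Integrate (6.4) repeatedly by parts in $t$. The boundary terms at $t=0$ sum to $B(x,v)$. By (Q3), those at $t=1$ sum to $B(x+v,-v)$. Hence, for $\lambda\ne0$,
$$\mathcal E_qF(x,v)=B(x,v)+B(x+v,-v).$$
Replace $v$ by $\varrho v$ and compare the coefficients of $\varrho^2$. Using (Q2) and $B_m(x,-v)=(-1)^mB_m(x,v)$, we obtain
$$2B_2-v\cdot\nabla_xB_1=\mathbf 1_{\{q=0\}}F(x)[v,v].\tag{6.5}$$

To integrate this identity across $\lambda=0$, define for polynomials $p$ and $l\ge0$
$$\Lambda\big[p\,l!\,(\mathrm i/\lambda)^{l+1}\big]=\int_0^\infty t^l\Big(\int\phi(v)p(v)e^{\mathrm it\lambda}\,dv\Big)dt.$$
The inner integral is a Schwartz function of $t$. Integration by parts in $t$ shows that $(p,l)$ and $(-\mathrm i\lambda p/(l+1),\,l+1)$ give the same value. So $\Lambda$ is a well-defined linear functional on rational functions whose denominator is a power of $\lambda$. The same computation gives $\Lambda[p]=\int\phi p$.

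Let $\varrho\ge r\ge4h$. For $t\ge1$ we have $|t\varrho\xi|>2$, so $\int\phi(v)p(v)e^{\mathrm it\varrho\lambda}\,dv=0$ for every polynomial $p$. After integration in $v$, the $t$ integral in (6.4) can thus be extended to $[0,\infty)$. Rescaling $t$ gives
$$\int\phi(v)p(v)\,\mathcal E_qF(x,\varrho v)\,dv=\sum_{m=1}^n\varrho^m\Lambda[pB_m(x,\cdot)].$$
Insert this into (6.1) with $\varrho=\ell r$. The weights $c_{2\ell}$ select $m=2$, and the weights $c_{1\ell}$ select $m=1$. Integration by parts in $x$ and (6.5) now give
$$T_{h,r}\,\mathcal E_qF=\int\psi_h(x)\,\Lambda[2B_2-v\cdot\nabla_xB_1]\,dx=\mathbf 1_{\{q=0\}}\int\psi_hF_{ij}.\qquad\square$$

*Proof of Proposition 6.2.* Convolution with a nonnegative mollifier preserves $\mathcal G(\alpha,L)$. Also $|M_G-M_{G'}|\lesssim|v|^2\|G-G'\|_\infty$ on this class. We may therefore assume $G\in C_b^\infty$.

(i) Let $G^*$ be the Taylor polynomial of $G$ at $0$ of degree $\lceil\alpha\rceil-1$. For a small constant $\delta$, put
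$$g=G(0)+\chi(\cdot/\delta)(G^*-G(0)).$$
This is a reference metric with $s=\max\{3,2\alpha\}$ and a uniform $L'$. On all of $\mathbb R^d$ we have $|G-g|\lesssim|x|^\alpha$ and $|\nabla(G-g)|\lesssim|x|^{\alpha-1}$. Proposition 5.1(ii) gives
$$M_G(x,v)=E_G(\gamma(\cdot;x,v))+O\big(|v|^2(|x|+|v|)^{2\alpha}\big).$$
Apply $S_{2r,r}$, and then Propositions 5.2 and 6.1 with $F=G$. The result is
$$S_{2r,r}(\chi_0M_G)=\int\kappa_{2r}G_{ij}+O(r^{2\alpha}).$$
This holds uniformly over the translates $G(y+\cdot)$. Integrate it against $\kappa_H(y)$ and use $\kappa_H*\kappa_{2r}=\kappa_H$, which holds for $H\ge4r$.

(ii) Put $g=\kappa_{16h}*G$ and $F=G-g$. By (3.4), $|F|\lesssim h^\alpha$ and $|\nabla F|\lesssim h^{\alpha-1}$. For small $h$, the field $g$ is a reference metric with $s=\alpha$ and a uniform $L'$. Its Fourier transform is supported in $|\xi|\le1/(8h)$. Moreover,
$$\int\psi_hg=0,\qquad\kappa_{32h}*F=0,\qquad|\partial^ag|\lesssim h^{-|a|}.$$
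With $\gamma$ the geodesics of $g$, decompose
$$M_G=\{M_G-E_G(\gamma)\}+M_g+E_F(\gamma).$$

*First term.* By Proposition 5.1(ii), it is $O(|v|^2(h^\alpha+|v|h^{\alpha-1})^2)$. By (6.2), its contribution is at most a constant times
$$\frac{r^4h^{2\alpha-2}}{hr}=(hr)^\alpha(h/r)^{\alpha-3}\le(hr)^\alpha.\tag{6.6}$$

*Second term.* In (5.1), replace $W$ by its Taylor polynomial in $x$ at $0$ of degree $\lceil\alpha\rceil-2$. Let $\tilde\gamma$ be the resulting curve from $x$. It ends at $x+v$, because $\int_0^1W[v,v]\,dt$ vanishes identically in $x$. For $|x|\le1$ and $|v|\le\delta_0$, its speed is at most $2|v|$. Proposition 5.1(i) then gives
$$|M_g-E_g(\tilde\gamma)|\lesssim|v|^4|x|^{2\alpha-2}.$$

For fixed $t$ and $v$, write $\tilde\gamma=z+Ax+\pi(x)$, where $\pi$ is a polynomial with bounded coefficients and no terms of degree below $2$. Here $A=I+O(|v|^2)$, so $|A|\le2$. For $m=\lceil2\alpha\rceil$, put
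$$P(x,v)=\int_0^1\sum_{|a|<m}\frac{\pi(x)^a}{a!}\,\partial^ag(z+Ax)[\dot{\tilde\gamma},\dot{\tilde\gamma}]\,dt.$$
As a function of $x$, each summand is a sum of polynomials times functions with frequencies in $|\xi|\le1/(4h)$. It is therefore orthogonal to $\psi_h$ and $\nabla\psi_h$, and so $T_{h,r}(\chi_0P)=0$.

For $|x|\le1$, Taylor's formula gives $|E_g(\tilde\gamma)-P|\lesssim|v|^2(|x|^2/h)^m$. For $|x|>1$, we have $|M_g|+|P|\lesssim|v|^2h^{-m}|x|^C$. Hence, for all $x$,
$$|M_g-P|\lesssim|v|^4|x|^{2\alpha-2}+|v|^2h^m(1+|x|/h)^{C+2m}.$$
Since $r^2h^m\le r^4h^{2\alpha-2}$, (6.2) bounds the contribution of $M_g$ by (6.6) as well.

*Third term.* Proposition 6.1 gives
$$T_{h,r}\sum_{q<\alpha}\mathcal E_qF=\int\psi_hF_{ij}=\int\psi_hG_{ij}.$$
For the remainder, apply (5.2) at the scales $\ell r$, with $\eta=32h$ and with $\varphi$ equal to $\phi$ or to a coordinate of $v\phi$. The remainder is at most a constant times
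$$\frac rh\,r^\alpha h^\alpha\int_0^1\min\Big\{1,\Big(\frac h{tr}\Big)^{\alpha-2}\Big\}\,dt.$$
The integral is $O(h/r)$ for $\alpha>3$, and $O((h/r)\log(r/h))$ for $\alpha=3$. □

*Proof of Theorem 3.1(b).* Put $\bar M=\mathbb EM_{G_u}$, so that $0\le\bar M\le L|v|^2$. From (6.3),
$$\mathbb E\hat G_{ij}=\iint_{|x|\le\delta_0}K\chi_0\bar M,\qquad\operatorname{var}\hat G_{ij}\lesssim N^{-1}\|K\|_{L^2}^2.$$
Since $\kappa$ is Schwartz, removing the restriction $|x|\le\delta_0$ changes the expectation by $O(H^m)$ for every fixed $m$. This is negligible. Both sides of each comparison in Proposition 6.2 can be averaged over the law of $G_u$, and the bounds persist.

Let $\beta\ge2\alpha$. By Proposition 6.2(i) and (3.4), the bias is $O(r^{2\alpha}+H^\beta)=O(\rho_N)$. The variance is $O(N^{-1}H^{-d}r^{-d-4})=O(\rho_N^2)$.

Let $\beta<2\alpha$ and $\alpha>3$. We have $r_k\ge4h_k$ for $k\ge1$, $h_kr_k=H^2$, and
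$$\kappa_H+\sum_{k=1}^J\psi_{h_k}=\kappa_{h_J}.$$
By Proposition 6.2 and (3.4), the bias is $O(JH^{2\alpha}+h_J^\beta)=O(\rho_N)$. For $\alpha=3$, this bound acquires a factor $\log N$.

For the variance, write $K=\sum_{k=0}^JK_k$, where $K_0$ represents $S_{H,H/4}$ and $K_k$ represents $T_{h_k,r_k}$. Then
$$|K_k(x,v)|\lesssim H^{-2}\,\frac{h_k^{-d}}{(1+|x|/h_k)^{d+1}}\,\frac{r_k^{-d}}{(1+|v|/r_k)^{d+1}}.$$
For $k\le k'$, it follows that
$$\iint|K_kK_{k'}|\lesssim H^{-4}h_k^{-d}r_{k'}^{-d}=H^{-2d-4}\,2^{-d(k'-k)}.$$
The variance is therefore $O(JN^{-1}H^{-2d-4})=O(JH^{4\alpha}\log N)=O(\rho_N^2)$. □

*Proof of Corollary 3.2.* Since $\rho_N(1,2)=N^{-1/(d+4)}$, the lower bound is Theorem 3.1(a).

For the upper bound, apply Proposition 5.1(ii) to each $G_u$, with the constant reference metric $G_u(x)$, and take expectations. For $|x|,|v|\lesssim h$,
$$\bar M(x,v)=\int_0^1\bar G(x+tv)[v,v]\,dt+O(|v|^4)=\bar G(0)[v,v]+p_3(x,v)+O(h^4),$$
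where $p_3$ is a homogeneous cubic with bounded coefficients.

Let $\mathbf D_u$ list the distinct monomials $V_u^iV_u^j/h^2$. Since $Nh^{2d}\to\infty$, the matrix $N^{-1}\sum_uw_u\mathbf D_u\mathbf D_u^T$ converges in probability to a positive definite limit. Consider
$$N^{-1}\sum_uw_u\mathbf D_u\big(Y_u-\bar G(0)[V_u,V_u]\big).$$
Its variance is $O(N^{-1}h^{-2d})$. Its mean is $O(h^4)$, because $w_u\mathbf D_u$ is even in the pair of endpoints, $p_3$ is odd, and $f=f(0,0)+O(h)$ on the window. The normal equations give
$$|\hat G-\bar G(0)|=O_p\big(h^2+N^{-1/2}h^{-d-2}\big)=O_p\big(N^{-1/(d+4)}\big),$$
uniformly over $\mathcal P(1,2)$. □

*Proof of Corollary 3.3.* Point masses on $\mathcal G(\alpha,L)$ belong to $\mathcal P(\alpha,\alpha)$, and (6.3) is linear. This gives the upper bound.

For the lower bound, take one entry $a_0+\sum_ua_uY_u$ of a linear estimator and condition on the endpoints. Let $b(G)$ be its bias under the fixed metric $G$. Under a law $\Pi\in\mathcal P(\alpha,\alpha)$, its bias is $\int b\,d\Pi$. The conditional variances of the responses are at most $C\sigma^2$, since $f$ has bounded support. By Jensen's inequality, its conditional mean squared error under $\Pi$ is at most
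$$C\int\Big(b(G)^2+\sigma^2\sum_ua_u^2\Big)\,\Pi(dG).$$
The integrand is the conditional mean squared error under the fixed metric $G$. Average over the endpoints, sum over the entries, and apply Theorem 3.1(a) with $\beta=\alpha$. □
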